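# The Worst-Case Diversity Gain of Sparse Distributed MIMO Radar Is Logarithmic for Balanced Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed MIMO radar with $M$ paths observes $K$ targets on $N$ grid points through a block diagonal matrix with $L$ rows per block. Restricted isometry bounds on $L$ do not improve with $M$. This paper determines the worst-case benefit of additional paths for *balanced* scenes, in which no target returns more than a fixed multiple $\mu>1$ of its average power along any one path. For $K\ge2$, the least $L$, over all choices of blocks, at which mixed $\ell_2/\ell_1$ minimization exactly recovers every such scene is of order $K+K\ln(eN/K)/\ln(2M)$. For independent real Gaussian blocks, as $M,L\to\infty$, we show that $(1+o(1))\max\{4K,\ K+2K\ln(eN/K)/\ln M\}$ samples per path suffice, with mean error per path at most a constant times the noise level. When $N\ge KM^{3/2}$ this threshold is sharp, and below it no decoder has such an error bound. The same threshold holds for independent Gaussian Toeplitz blocks if, in addition, $K=o(\ln M)$ and $K^2=o(L)$.

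**Index Terms**

Distributed MIMO radar, joint sparsity, spatial diversity, uniform recovery, null space property.

## I. INTRODUCTION

Widely separated antennas view a target along many paths, with a different reflectivity on each. After discretization, target estimation becomes the recovery of $M$ vectors with a common support, each measured by its own matrix [1], [2]. Li and Petropulu [1] proved that the mixed $\ell_2/\ell_1$ program (L-OPT) of [3] recovers all $K$-target scenes from $O(K^2\ln(N\sqrt M))$ samples per path. Their proof uses the restricted isometry property (RIP). They note that it makes no use of the supports being equal, and suggest that much weaker conditions may suffice.

This leads to the question studied here. *If every target is visible along many paths, how fast can the number of samples per path decrease with $M$, while one radar still recovers every scene?*

Some visibility assumption is needed, because a scene confined to one path gains nothing from the others [4]. Large gains are known for a scene that is fixed, or drawn at random, independently of the matrices [5]–[7]. In particular, Wang, Liang and Xing [7] obtain a gain by a factor of $M$ in support recovery.

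Less is known about uniform recovery. The block diagonal RIP results of [9], [10] gain from $M$ when the sparsity basis mixes the blocks, which is not the case here. The closest result is due to Maly and Palzer [8]. For scenes with equal energy on all paths, they obtain relative error $O(\sqrt\delta)$ uniformly from $O(\delta^{-2}K(1+\ln(eN/K)/M))$ one-bit samples per path. That error bound does not vanish in the absence of noise. Koep, Behboodi and Mathar [10, Sec. III-D] point out that equal path energies do not exclude the adversarial scenes, and leave open how to obtain nontrivial uniform guarantees.

We bound the peak-to-average power ratio of each target across the paths, and allow arbitrary positions and phases. For this class we prove three results.

1. With Gaussian waveforms and many paths, L-OPT is uniformly exact and stable with the usual term $K\ln(eN/K)$ divided by $\ln M$ (Theorem 1). When the matrix entries are independent, $O(K)$ samples per path therefore suffice if $M$ is at least a fixed power of $N/K$.
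2. For $K\ge2$, no choice of blocks gives L-OPT a gain of larger order. Under an energy constraint, the same is true of every stable decoder (Theorem 2).
3. For Gaussian waveforms, many paths and $N\ge KM^{3/2}$, L-OPT is optimal among stable decoders, including the leading constant (Theorem 3). For Toeplitz blocks, both this result and the first require few targets.

The logarithm arises as follows. For each scene, nearly all paths are well conditioned. An adversary can place the targets so that one path has normalized squared singular value about $(N/K)^{-2K/(L-K)}$. The other paths can compensate for it until this value drops to about $1/M$.

Several ideas in the proofs are borrowed. We use Maurey's sampling method (see [10], [11]) and the packing argument of [12]. Union bounds for the singular values of Gaussian submatrices appear in [13]. Our second moment argument uses a sectioned codebook, as in sparse regression codes [14]. The constant $4$ also occurs for dense Gaussian matrices with long blocks [15].

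Section II collects standard facts and Section III gives the model. Sections IV and V treat sufficient and necessary numbers of samples. Section VI concludes.

## II. BACKGROUND ON GAUSSIAN MATRICES

We write $\|\cdot\|$ for the Euclidean or spectral norm. Below, $G$ is an $a\times b$ matrix and $g$ is a vector, both with independent $\mathcal N(0,1)$ entries.

**(F1)** A $\Lambda$-Lipschitz function of $g$ exceeds its mean by $u$ with probability at most $e^{-u^2/(2\Lambda^2)}$ [11, Ch. 8].

**(F2)** For a closed subset $\mathcal C$ of the unit sphere, Gordon's theorem [16] gives
$$\mathbb E\min_{x\in\mathcal C}\|Gx\|\ge\sqrt a-1-\mathbb E\max_{x\in\mathcal C}\langle g,x\rangle .$$
If $a\ge b$, then $\sqrt a-\sqrt b\le\mathbb E\sigma_{\min}(G)\le\mathbb E\|G\|\le\sqrt a+\sqrt b$ [11, Ch. 9]. If $b\to\infty$ and $a/b\to\alpha>1$, then $\sigma_{\min}(G)/\sqrt b\to\sqrt\alpha-1$ in probability [17].

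**(F3)** There are absolute constants $C,c>0$ such that the following holds for $b\ge2a$ with probability at least $1-e^{-ca}$. Every $f\in\mathbb R^a$ equals $Gy$ for some $y$ with $\|y\|_1\le C\|f\|/\sqrt{\ln(eb/a)}$. This is the quotient property, which goes back to Gluskin [11, Ch. 11].

**(F4)** A polynomial $P$ with at most $k$ nonzero coefficients $x_i$ has Mahler measure $\mathfrak M(P)\ge2^{-k}\max_i|x_i|$ [18]. The $L\times L$ Toeplitz matrix with symbol $|P|^2$ has determinant at least $\mathfrak M(P)^{2L}$, by Szegő's formula for the prediction error [19].

## III. SIGNAL MODEL

We use the single-pulse location model of [1, Sec. VII], in which Doppler phases are absorbed into the reflectivities. There are $M=M_tM_r$ paths and $N>K$ grid points. Path $m$ provides
$$z_m=\Psi_ms_m+e_m,\qquad \Psi_m\in\mathbb R^{L\times N},\quad s_m=(s_m^1,\dots,s_m^N)^T\in\mathbb C^N .$$
Stacking gives $z=\Psi s+e$ with $\Psi=\mathrm{diag}(\Psi_1,\dots,\Psi_M)$. Put $s[n]=(s_1^n,\dots,s_M^n)$. Given $\|e\|\le\epsilon$, L-OPT is
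$$\min_{\hat s}\ \sum_{n=1}^N\|\hat s[n]\|\quad\text{s.t.}\quad\|z-\Psi\hat s\|\le\epsilon .\tag{1}$$

With time measured in sampling periods, the $(\ell,n)$ entry of $\Psi_m$ is $w_i(\ell+\tau_m^n)$. Here $w_i$ is the waveform of the transmitter of path $m$, and $\tau_m^n$ is the delay. We idealize the waveforms as white: samples from different transmitters or at different times are independent $\mathcal N(0,1)$. We assume that the $N$ delays on each path are distinct and that different paths use no common sample. The blocks are then independent. We distinguish two cases.

- **Model G.** No two delays on a path differ by an integer, as for generic antenna positions. All entries are independent. Set $\kappa=1$.
- **Model T.** Integer differences are allowed, so columns may share samples. This includes Toeplitz blocks. Set $\kappa=K$.

*Definition 1:* For $\mu\ge1$, the class $\mathcal B_\mu^K$ of balanced scenes consists of all $s$ with at most $K$ nonzero vectors $s[n]$ and
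$$|s_m^n|^2\le\frac{\mu}{M}\|s[n]\|^2\quad\text{for all }m,n.$$

For example, the magnitudes in $[0.1,0.8]$ used in the simulations of [1] satisfy this with $\mu=64$.

*Definition 2:* Let $\Gamma\ge1$. A decoder $(z,\epsilon)\mapsto\hat s$ is $\Gamma$-stable on $\mathcal B_\mu^K$ if, for all $s\in\mathcal B_\mu^K$, $\epsilon\ge0$ and $\|e\|\le\epsilon$,
$$\frac1M\sum_{m=1}^M\|\hat s_m-s_m\|\le\Gamma\frac{\epsilon}{\sqrt{LM}} .\tag{2}$$
For L-OPT we require this of every minimizer.

The left side is the mean error per path, and $\epsilon/\sqrt{LM}$ is the root mean square noise level per sample. Stability implies exact recovery when $\epsilon=0$.

The RIP cannot reveal any diversity gain. As in [1], let $\mathcal A_0^K$ be the scenes whose subvectors have one common support of size at most $K$, and $\mathcal A_1^K$ those whose supports only have a common size, at most $K$.

*Proposition 1:* The isometry constants of $\Psi/\sqrt L$ on $\mathcal A_0^K$ and on $\mathcal A_1^K$ both equal the largest order-$K$ isometry constant of a block $\Psi_m/\sqrt L$.

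*Proof:* Summing over the blocks gives the upper bound. For the lower bound, put a $K$-sparse $x$ on path $m$ and $\alpha x$ on all other paths, and let $\alpha\to0$. ∎

Hence the RIP hypothesis in [1], [3] forces $L\gtrsim K\ln(eN/K)$ for every $M$ [11, Ch. 10].

Throughout, we write
$$\lambda=\ln\frac{eN}{K},\qquad H=K\lambda,\qquad L_1=K+\frac{2H}{\ln M},\qquad L_*=\max\{4K,L_1\}.$$
For a tolerance $\eta\in(0,1]$ we put $\delta=\eta/50$. The letter $C$ denotes constants that depend at most on $\eta$ and $\mu$. The constant $C_0$ is always chosen last.

## IV. A SUFFICIENT NUMBER OF SAMPLES

### A. An Averaged Null Space Condition

For a set $S$ of $K$ grid points and a probability vector $v$ on $S^c$, define
$$\|x\|_v^2=\sum_{n\notin S}|x_n|^2/v_n ,$$
with $0/0=0$. The next criterion tolerates poor blocks, provided that their average effect is small.

*Lemma 1:* Let $0<\theta<1$ and $Q\ge1$. Suppose that for every $(S,v)$ there are positive numbers $p_m,q_m$ such that
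$$\|x\|\le p_m\frac{\|x\|_v}{\sqrt K}+q_m\frac{\|\Psi_mx\|}{\sqrt L}\qquad(x\in\mathbb R^N).\tag{3}$$
Suppose also that $\frac1M\sum_mq_m^2\le Q^2$, and that $\sum_m\pi_mp_m^2\le\theta^2$ for every probability vector $\pi$ with entries at most $\mu/M$. Then L-OPT is $\Gamma$-stable on $\mathcal B_\mu^K$ with $\Gamma=2Q(1+\sqrt\mu/(1-\theta))$.

*Proof:* Minkowski's inequality, applied to real and imaginary parts, extends (3) to complex $x$. Let $h=\hat s-s$, so that $\|\Psi h\|\le2\epsilon$. Choose a $K$-set $S$ containing the targets. Put $W=\sum_{n\notin S}\|h[n]\|$ and $v_n=\|h[n]\|/W$, with $v$ arbitrary if $W=0$. Then $\sum_m\|h_m\|_v^2=W^2$. For every admissible $\pi$, (3) and the Cauchy–Schwarz inequality give
$$\sum_m\sqrt{\pi_m}\,\|h_m\|\le\frac{\theta W}{\sqrt K}+\frac{2Q\epsilon}{\sqrt L}\sqrt{M\max_m\pi_m}.\tag{4}$$

For $n\in S$ let $u[n]=s[n]/\|s[n]\|$, or the constant unit vector if $s[n]=0$. The vector $\pi_m=\frac1K\sum_{n\in S}|u_m^n|^2$ is admissible. Since $\hat s$ is optimal,
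$$W\le\sum_{n\in S}\big(\|s[n]\|-\|s[n]+h[n]\|\big)\le\sum_m\sum_{n\in S}|u_m^n||h_m^n|\le\sum_m\sqrt{K\pi_m}\,\|h_m\| .$$
By (4), $W\le2Q\epsilon\sqrt{\mu K/L}/(1-\theta)$. Applying (4) again with uniform $\pi$ gives (2). ∎

### B. Observations on Individual Blocks

*Lemma 2:* There is $B\le e^{C\kappa}$ such that every fixed $L\times k$ column submatrix $G$ of a block, with $k\le2K$ and $2k\le L$, satisfies
$$\Pr(\|G\|^2>BLy)\le e^{-Ly}\qquad(y\ge1),\tag{5}$$
$$\Pr(\sigma_{\min}^2(G)\le tL)\le(Bt)^{(1-\delta)(L-k)/2}\qquad(t>0).\tag{6}$$

*Proof:* Let $B_0=12$ in Model G and $B_0=24K\cdot16^K$ in Model T. In Model G, (5) with $B_0$ follows from (F1) and (F2). In Model T it follows from (F1), because $\|G\|_F$ has mean at most $\sqrt{kL}$ and is a $\sqrt k$-Lipschitz function of the waveform samples.

Let $x$ be a unit vector and let $R$ be the covariance of $Gx$. Multiplying the maximum density by the volume of a ball gives
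$$\Pr(\|Gx\|^2\le tL)\le(et)^{L/2}(\det R)^{-1/2}\le(B_0t)^{L/2}.\tag{7}$$
The last step is clear in Model G, where $R=I$. In Model T, group the columns by delay modulo $1$. The groups are independent, so $R$ dominates the covariance contributed by the group containing the largest coordinate of $x$. That covariance is Toeplitz, and (F4) gives $\det R\ge(k4^k)^{-L}$.

Now let $t\le1/e$ and $y=\ln(1/t)$. Take a $\sqrt{t/(B_0y)}$-net of the sphere with at most $(9B_0y/t)^{k/2}$ points. If $\|G\|^2\le B_0Ly$ and $\sigma_{\min}^2(G)\le tL$, then some net point has $\|Gx\|^2\le4tL$. The probability in (6) is therefore at most
$$t^L+(9B_0y/t)^{k/2}(4B_0t)^{L/2}\le t^L+(144B_0^3\,yt)^{(L-k)/2}.$$
Since $y\le t^{-\delta}/\delta$, we may take $B=(576B_0^3/\delta)^2$. For $t>1/e$, (6) is then trivial. ∎

Call path $m$ *regular for* $(S,v)$ if $\|\Psi_mx\|\ge4\delta\sqrt L$ on the set
$$\mathcal C=\{x\in\mathbb R^N:\ \|x\|=1,\ \|x\|_v\le(1+4\delta)\sqrt K\}.$$

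*Lemma 3:* Let $L\ge4(1+\eta)K+C\kappa^2$ with $C$ sufficiently large. A given path fails to be regular for a given $(S,v)$ with probability at most $e^{-\delta^2L/\kappa}$.

*Proof:* Let $F=\min_{\mathcal C}\|\Psi_mx\|$. On $\mathcal C$,
$$\langle g,x\rangle\le\|g_S\|+\|x\|_v\Big(\sum_{n\notin S}v_ng_n^2\Big)^{1/2}.$$
In Model G, (F2) thus gives $\mathbb EF\ge\sqrt L-1-(2+4\delta)\sqrt K\ge9\delta\sqrt L$. Here we used $(1+\eta)^{-1/2}\le1-\eta/4$. As $F$ is $1$-Lipschitz, (F1) gives the claim.

In Model T, let $D$ be diagonal with entries $1/K$ on $S$ and $v_n$ elsewhere. Then $\mathrm{tr}\,D=2$, and $\sum_nx_n^2/D_{nn}\le3K$ on $\mathcal C$. Each entry of $\Psi_m^T\Psi_m-LI$ is a sum of $L$ centered uncorrelated terms of variance at most $2$. Hence
$$\mathbb E\sup_{\mathcal C}\big|\|\Psi_mx\|^2-L\big|\le3K\,\mathbb E\|D^{1/2}(\Psi_m^T\Psi_m-LI)D^{1/2}\|_F\le9K\sqrt L .$$
So $\mathbb EF\ge\sqrt L-9K\ge\sqrt L/2$. On $\mathcal C$ we have $\|x\|_1\le\sqrt K+\|x\|_v\le3\sqrt K$. Thus $F$ is $3\sqrt K$-Lipschitz in the samples, and (F1) applies again. ∎

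### C. Performance of L-OPT

The factor $\ln M$ enters through the following estimate.

*Lemma 4:* Let $\gamma\in(0,1)$, $a\ge4/\gamma$ and $M\ge M_0(\gamma)$. If $X_1,\dots,X_M\ge0$ are independent and $\Pr(X_m>t)\le t^{-a}$ for $t\ge1$, then
$$\Pr\Big(\frac1M\sum_mX_m>10\Big)\le M^{1-(1-\gamma)a}.$$

*Proof:* Put $t_j=(eM/j)^{1/a}M^{(1-\gamma)/j}$. The $j$-th largest variable exceeds $t_j$ with probability at most $\binom Mjt_j^{-aj}\le M^{-(1-\gamma)a}$. The $t_j$ with $j\le\ln M$ sum to at most $(eM)^{\gamma/4}M^{1-\gamma}\ln M\le M$. The others sum to at most $e\sum_j(eM/j)^{1/2}\le9M$. A union bound over $j$ finishes the proof. ∎

**Theorem 1:** For $\eta\in(0,1]$ and $\mu\ge1$ there are $C_0$ and $\Gamma$, depending only on $\eta$ and $\mu$, with the following property. In either model, if
$$M\ge e^{C_0\kappa}\quad\text{and}\quad L\ge(1+\eta)\max\Big\{4K,\ K+\frac{2K\ln(eN/K)}{\ln M}\Big\}+C_0\kappa^2,\tag{8}$$
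then, with probability at least $1-1/M$, L-OPT is $\Gamma$-stable on $\mathcal B_\mu^K$.

*Proof:* See Appendix A. ∎

*Remark 1:* The positions, the phases and the noise may all depend on the waveforms. The program (1) does not need to know $K$ or $\mu$. In Model G, the lower bound on $M$ and the additive term in (8) are independent of $K$ and $N$.

## V. A NECESSARY NUMBER OF SAMPLES

Both converses rest on perturbations confined to one path.

*Lemma 5:* Let the blocks be arbitrary real or complex matrices.

(a) If every scene in $\mathcal B_1^K$ minimizes its own noiseless program (1), then $\|h_S\|_1\le\sqrt M\|h_{S^c}\|_1$ for all $m$, all $h\in\ker\Psi_m$ and all $|S|\le K$.

(b) If some decoder is $\Gamma$-stable on $\mathcal B_\mu^K$ with $\mu>1$, then $\|\Psi_mx\|\ge\sqrt{L/M}\,\|x\|/(2\Gamma)$ for all $m$ and all $K$-sparse $x$.

*Proof:* (a) Take a scene with entries of modulus one on $S$, whose phases on path $m$ are opposite to those of $h$. Adding $\alpha h$ on path $m$ preserves the data. The right derivative of the objective at $\alpha=0$ is $\|h_{S^c}\|_1-\|h_S\|_1/\sqrt M$, and it must be nonnegative.

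(b) Take a scene with entries of modulus one on the support of $x$. Form a second scene by adding $\alpha x$ on path $m$. For small $\alpha>0$ both lie in $\mathcal B_\mu^K$. They can produce the same data when $\epsilon=\alpha\|\Psi_mx\|$. Apply (2) to both and use the triangle inequality. ∎

### A. Arbitrary Waveforms

**Theorem 2:** Let $K\ge2$ and $k=\lfloor K/2\rfloor$. Let the blocks be arbitrary real ($\beta=1$) or complex ($\beta=2$) matrices. Assume one of the following.

(i) Noiseless L-OPT recovers all of $\mathcal B_1^K$. In this case set $\Gamma=1$.

(ii) All columns have norm at most $\sqrt L$, and some decoder is $\Gamma$-stable on $\mathcal B_\mu^K$ for some $\mu>1$.

Then $L\ge K$ and, for every $\alpha\in(0,1)$,
$$\beta L\ \ge\ \frac{k\big((1-\alpha)\ln\lfloor N/k\rfloor-\ln2\big)}{\ln(1+3\Gamma\sqrt M/\alpha)} .\tag{9}$$

*Proof:* By Lemma 5, any $K$ columns of a block are linearly independent, so $L\ge K$.

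Take $k$ disjoint sections of $\nu=\lfloor N/k\rfloor$ grid points each. A *word* selects one point from every section. At most $2^k\nu^{\alpha k}$ words differ from a given word in fewer than $\alpha k$ sections. Greedy selection gives at least $(\nu^{1-\alpha}/2)^k$ words that differ pairwise in at least $\alpha k$ sections. We compare this with the volume bound: a ball of radius $R$ in a real normed space of dimension $d$ contains at most $(1+2R/\Delta)^d$ points that are $\Delta$-separated.

In case (i), use the quotient of the $\ell_1$ norm by $\ker\Psi_1$. The quotient space has real dimension at most $\beta L$. If $x$ is supported on a $K$-set $S$ and $h\in\ker\Psi_1$, then
$$\|x\|_1\le\|x+h_S\|_1+\|h_S\|_1\le\sqrt M\|x+h\|_1 .$$
The indicator vectors of the words therefore have $R=k$ and $\Delta=2\alpha k/\sqrt M$.

In case (ii), averaging over signs shows that each word has a signed indicator $x$ with $\|\Psi_1x\|^2\le kL$. These images have $R=\sqrt{kL}$ and, by Lemma 5(b), $\Delta=\sqrt{2\alpha kL/M}/(2\Gamma)$.

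In both cases $2R/\Delta\le3\Gamma\sqrt M/\alpha$, which gives (9). ∎

**Corollary 1:** Fix $\mu\ge1$. For all $M\ge1$ and $2\le K<N$, the least $L$ for which some choice of blocks makes noiseless L-OPT exact on $\mathcal B_\mu^K$ is
$$\Theta\Big(K+\frac{K\ln(eN/K)}{\ln(2M)}\Big),$$
with constants depending only on $\mu$.

*Proof:* The lower bound is Theorem 2 with $\alpha=1/2$. For large $M$ the upper bound is Theorem 1 in Model G. For bounded $M$, take blocks with $O(H)$ rows and order-$2K$ isometry constant below $\sqrt2-1$ [11, Ch. 9], and apply [3, Thm. 2]. ∎

*Remark 2:* Theorem 2 also covers the joint location and speed model of [1] with $P$ pulses, with $L$ replaced by $LP$ and $\beta=2$.

*Remark 3:* The guarantee (2) is weaker than the bound $\|\hat s-s\|\le\Gamma\epsilon/\sqrt L$ used in [1]. Some weakening is unavoidable. Under the stronger bound, the proof of Lemma 5(b) works with $M$ replaced by $1$. So does case (ii) of Theorem 2, and the diversity gain disappears.

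### B. Gaussian Waveforms

**Theorem 3:** For $\eta\in(0,1/2]$ there are $C_0,c>0$, depending only on $\eta$, such that the following hold.

(a) In either model, let $M\ge e^{C_0\kappa}$, $N\ge KM$ and $1\le L\le(1-\eta)L_1-1$. With probability at least $1-e^{-cM}$, noiseless L-OPT fails on some scene in $\mathcal B_1^K$, and no decoder is $M^c$-stable on $\mathcal B_\mu^K$ for any $\mu>1$.

(b) In Model G, let $M,K,N/K,\mu\ge C_0$ and $L\le4(1-\eta)K$. With probability at least $1-C_0/M$, noiseless L-OPT fails on some scene in $\mathcal B_\mu^K$.

*Proof:* See Appendix B. ∎

*Remark 4:* If $N\ge KM^{3/2}$, then $L_*=L_1$. Fix $\mu>1$ and let $M,L_1\to\infty$ in this range. In Model G, Theorems 1 and 3(a) show that
$$L_1=K+\frac{2K\ln(eN/K)}{\ln M}$$
is the sharp threshold both for exact recovery by L-OPT and for recovery with bounded $\Gamma$ by any decoder. The same holds in Model T when $K=o(\ln M)$ and $K^2=o(L_1)$. Part (b) shows that the constant $4$ in (8) cannot be replaced by a smaller one valid for all $\mu$.

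## VI. CONCLUSIONS

For balanced scenes, spatial diversity improves uniform recovery, although the RIP cannot detect the improvement. It divides the cost of the unknown support by a factor of order $\ln M$, and for $K\ge2$ no waveform design gives L-OPT more.

The constants in our conditions are large, so the results describe scaling and do not give numerical predictions for small arrays. Theorems 1 and 3 assume white real waveforms, distinct delays and independent paths. We have not settled Toeplitz blocks with $K$ beyond a small multiple of $\ln M$, or the constant that replaces $4$ for a fixed $\mu$.

## APPENDIX A
## PROOF OF THEOREM 1

Put
$$k_0=\lfloor\delta K\rfloor+1,\quad k=\min\{N,K+k_0-1\},\quad r=\frac{2(1+\delta)}{\delta},\quad J=K\lceil M^{1/4}\rceil .$$
Then $\delta K\le k_0\le K$ and $k\le(1+\delta)K$. Let $\xi=e^{-C_1\kappa}$, where $C_1=C_1(\eta,\mu)$ is fixed in Step 4, independently of $C_0$. There are at most $e^H$ sets of at most $K$ grid points, and $e^H\le M^L$ by (8).

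**Step 1: Four events.** For large $C_0$, each of the following fails with probability at most $M^{-2}$.

*(E1) For every $k$-set $U$, the numbers $\sigma_m=\sigma_{\min}(\Psi_{m,U})/\sqrt L$ satisfy $\frac1M\sum_m(B\sigma_m^2)^{-(1+\delta)}\le10$.*

By (6), Lemma 4 applies with $\gamma=\delta$ and $a=\frac{(1-\delta)(L-k)}{2(1+\delta)}$. We have $L-k\ge2(1+\eta)H/\ln M+C_0$ and $(1-\delta)^2(1+\eta)\ge(1+\delta)^2$. Therefore
$$(1-\delta)a\ln M\ge(1+\delta)H+3\ln M .$$
Take a union bound over the at most $e^{(1+\delta)H}$ sets $U$.

*(E2) For every $|V|\le K$, $\frac1M\sum_m\big(\|\Psi_{m,V}\|^2/(8rBL)\big)^r\le10$.*

By (5), each summand exceeds $t\ge1$ with probability at most $\exp(-8rLt^{1/r})\le t^{-8L}$. Lemma 4 with $\gamma=1/2$ bounds the total failure probability by $e^HM^{1-4L}$.

*(E3) Every column of every block has squared norm at most $4BL\ln M$.*

By (5), this fails with probability at most $NM^{1-4L}$, and $N\le e^H$.

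*(E4) For every $(S,\tilde v)$ such that $J\tilde v$ has integer entries, at most $\xi M$ paths are not regular.*

The number of such pairs is at most $e^H\binom{N+J}{J}\le\exp(5M^{1/4}L\ln M)$. By Lemma 3 and the binomial tail bound, one pair fails with probability at most
$$\big(e^{1-\delta^2L/\kappa}/\xi\big)^{\xi M}\le\exp\big(-\delta^2\xi ML/(2\kappa)\big)\le e^{-L\sqrt M}.$$
The two inequalities use $L\ge C_0\kappa^2$ and $M\ge e^{C_0\kappa}$, respectively.

Fix blocks satisfying (E1)–(E4), and fix any $(S,v)$. We verify the hypotheses of Lemma 1.

**Step 2: Good paths.** Let $\tilde v$ be the empirical distribution of $J$ independent draws from $v$. Call a path *good* if it is regular for $(S,\tilde v)$ with probability at least $1-\delta/4$ over these draws, and *bad* otherwise. By (E4), the fraction of bad paths is at most $4\xi/\delta$.

Let $m$ be good, and let $x$ be real with $\|x\|=1$ and $\|x\|_v\le(1+\delta)\sqrt K$. Define $\tilde x_n=x_n$ on $S$ and $\tilde x_n=x_n\tilde v_n/v_n$ elsewhere. Off $S$, the vector $\tilde x$ is an average of $J$ independent unbiased estimates of $x$. A direct computation, using (E3) for the last bound, gives
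$$\mathbb E\|\tilde x\|_{\tilde v}^2=\|x\|_v^2,\qquad\mathbb E\|\tilde x-x\|^2\le\frac{2K}{J},\qquad\mathbb E\|\Psi_m(\tilde x-x)\|^2\le\frac{8BKL\ln M}{J}.$$

By Markov's inequality, $\|\tilde x\|_{\tilde v}\le(1+\delta)^2\sqrt K$ with probability at least $1-(1+\delta)^{-2}\ge\delta$. For large $C_0$, each of the bounds
$$\|\tilde x-x\|\le\delta,\qquad\|\Psi_m(\tilde x-x)\|\le\delta\sqrt L$$
fails with probability at most $\delta/4$. Hence some draw satisfies all three bounds and makes $m$ regular.

For this draw, $\|\tilde x\|_{\tilde v}\le(1+4\delta)\sqrt K\|\tilde x\|$, because $(1+\delta)^2\le(1+4\delta)(1-\delta)$. It follows that
$$\|\Psi_mx\|\ge4\delta(1-\delta)\sqrt L-\delta\sqrt L\ge\delta\sqrt L .$$
By homogeneity, (3) holds on good paths with $p_m=1/(1+\delta)$ and $q_m=1/\delta$.

**Step 3: Bad paths.** Let $U$ consist of $S$ and the $k-K$ points of largest weight. Every $n\notin U$ has $v_n\le1/k_0$. With $\psi_m^n$ denoting the columns of $\Psi_m$, put
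$$b_m^2=\frac{k_0}{L}\Big\|\sum_{n\notin U}v_n\psi_m^n(\psi_m^n)^T\Big\| .$$
Then $\|x_{U^c}\|\le\|x\|_v/\sqrt{k_0}$ and $\|\Psi_mx_{U^c}\|\le b_m\sqrt{L/k_0}\,\|x\|_v$. Also,
$$\sigma_m\sqrt L\,\|x_U\|\le\|\Psi_mx\|+\|\Psi_mx_{U^c}\| .$$
So (3) holds with $p_m=\delta^{-1/2}(1+b_m/\sigma_m)$ and $q_m=1/\sigma_m$.

The vector $(k_0v_n)_{n\notin U}$ has entries in $[0,1]$ and sum at most $k_0$. It is thus a convex combination of indicators of sets of size at most $k_0$. Convexity and (E2) give $\frac1M\sum_mb_m^{2r}\le10(8rB)^r$.

**Step 4: Averaging.** Apply Hölder's inequality with exponents $r$, $r$ and $1+\delta$ to the indicator of the bad paths, $1+b_m^2$ and $1+\sigma_m^{-2}$. Together with (E1), this gives
$$\frac1M\sum_{m\text{ bad}}(p_m^2+q_m^2)\le\frac{3}{\delta M}\sum_{m\text{ bad}}(1+b_m^2)(1+\sigma_m^{-2})\le CB^2\xi^{1/r}.$$
Since $B\le e^{C\kappa}$, we can choose $C_1$ so that the right side is at most $\delta/(2\mu)$. For every admissible $\pi$ we then have
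$$\sum_m\pi_mp_m^2\le(1+\delta)^{-2}+\delta/2\le1-\delta/2 .$$
Lemma 1 applies with $\theta^2=1-\delta/2$ and $Q^2=1+\delta^{-2}$. The total failure probability is at most $4M^{-2}\le1/M$. ∎

## APPENDIX B
## PROOF OF THEOREM 3

### A. Part (a)

Here $\lambda\ge\ln M$, so $L\le3K\lambda/\ln M$. We first select $2K\nu$ columns of a block that share no samples, with $\nu\ge e^{(1-\delta)\lambda}$. In Model G this is immediate for large $M$. In Model T, a column shares samples with at most $2(L-1)$ others, so at least $N/(2L)$ columns are available. This suffices, because $K\le\ln M$ gives $L\le3\lambda$.

Divide half of these columns into $K$ sections of size $\nu$, and call the resulting matrix $G$. Keep the other half in reserve. Put
$$t=M^{-1-\delta},\qquad u_0=\sqrt{t/2},\qquad d_0=\sqrt\delta/2,\qquad j=\lceil(1-\delta)K\rceil .$$

**Step 1: A second moment.** Draw a vector $a$ by choosing, independently in each section, a uniform position and a value uniform on $[-2,-1]\cup[1,2]$. Set $x=a/\|a\|$ and
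$$Y=\Pr\big(\|Gx\|^2\le tL\mid G\big).$$
For $g\in\mathbb R^L$ and $u\le1$, a change of variables gives $\Pr(\|g\|\le uR)\ge u^L\Pr(\|g\|\le R)$. Taking $R^2=2L$ shows that $P_0:=\mathbb EY\ge u_0^L/2$.

Let $a',x'$ be independent copies, and put $\rho=\langle x,x'\rangle$ and $d=\sqrt{1-\rho^2}$. Then $Gx'=\rho Gx+dg$ with $g$ independent of $Gx$. A centered ball has at least the Gaussian measure of any of its translates (Anderson's inequality). So the conditional probability that $\|Gx'\|^2\le tL$ is at most $\min\{1,d^{-L}P_0\}$. Consequently,
$$\frac{\mathbb EY^2}{(\mathbb EY)^2}\le2\,\mathbb E\max\{d,u_0\}^{-L}.\tag{10}$$

**Step 2: Pairs with $d>d_0$.** Let $Z=\langle a,a'\rangle$, so that $|\rho|\le|Z|/K$. For these pairs,
$$d^{-L}\le\exp\big(LZ^2/(2d_0^2K^2)\big).$$
The variable $Z$ is a sum of $K$ independent symmetric terms. Each is bounded by $4$ and is nonzero with probability $1/\nu$. For $y\ge0$,
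$$1+(\cosh y-1)/\nu\le\exp(2y^2/\ln\nu).$$
Indeed, use $\cosh y\le e^y$ if $y\ge\frac12\ln\nu$, and $\cosh y-1\le y^2\sqrt\nu/2$ otherwise. Hence $\mathbb Ee^{yZ}\le\exp(32Ky^2/\ln\nu)$ for all real $y$. Averaging over a Gaussian $y$ gives
$$\mathbb E\exp\Big(\frac{LZ^2}{2d_0^2K^2}\Big)\le\Big(1-\frac{64L}{d_0^2K\ln\nu}\Big)^{-1/2}\le2$$
for large $M$, because $L/(K\ln\nu)\le4/\ln M$.

**Step 3: Pairs with $d\le d_0$.** Condition on $a$, and suppose that $d\le u\le d_0$. Then $\|a'-\alpha a\|\le2u\sqrt K$ for some $|\alpha|\le2$. Each section in which the two positions differ contributes at least $1$ to the square of this norm. The positions therefore agree in at least $j$ sections.

Round $\alpha$ to a grid of spacing $u$ with at most $5/u$ points. The values of $a'$ in $j$ agreeing sections then lie in a ball of radius $4u\sqrt K$ in $\mathbb R^j$, whose volume is at most $(Cu)^j$. A union bound over the sections and the grid gives
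$$\Pr(d\le u)\le2^K\nu^{-j}\,\frac5u\,(Cu)^j\le C^K\nu^{-j}u^{j-1}.$$

Split $[0,d_0]$ into $[0,u_0]$ and dyadic intervals, at most $2\ln M$ pieces in all. This yields
$$\mathbb E\big[\mathbf 1_{d\le d_0}\max\{d,u_0\}^{-L}\big]\le C^K(\ln M)\,\nu^{-j}u_0^{-(L-j+1)_+}.\tag{11}$$
The hypothesis on $L$ gives $(L-j+1)_+\le2(1-\eta)H/\ln M$. For large $M$, we also have $\ln(1/u_0)\le\frac12(1+2\delta)\ln M$ and $\nu^{-j}\le e^{-(1-\delta)^2H}$. So (11) is at most
$$C^K(\ln M)\,e^{-(\eta-4\delta)H}\le1,$$
because $H\ge K\ln M$.

**Step 4: Conclusion.** The ratio in (10) is at most $6$, so $\Pr(Y>0)\ge1/6$. On this event there is a $K$-sparse $x$ with
$$\|x\|=1,\qquad\|x\|_1\ge\sqrt K/2,\qquad\|Gx\|\le\sqrt{tL}.$$
Lemma 5(b) then forces $\Gamma\ge M^{\delta/2}/2$ for every stable decoder.

Independently, the reserved columns satisfy (F3) with probability at least an absolute positive constant. Note that $K\nu/L\ge e^{\lambda/2}$. So there is a vector $y$ on those columns such that $x+y$ lies in the kernel of the block and
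$$\|y\|_1\le C\sqrt{tL/\lambda}\le C\sqrt{tK}.$$
For large $M$ this gives $\sqrt M\|y\|_1<\|x\|_1$, and L-OPT fails by Lemma 5(a).

One such block suffices for both conclusions. The $M$ blocks are independent, so the probability that there is none is at most $e^{-cM}$. ∎

### B. Part (b)

Appending rows only shrinks the feasible set, so we may assume $L=\lfloor4(1-\eta)K\rfloor$. Fix a $K$-set $S$. Call path $m$ *active* if
$$\sigma_{\min}(\Psi_{m,S})\le(1-\eta/2)\sqrt K\quad\text{and}\quad\sigma_{\min}(\Psi_{m,S^c}^T)\ge(1-\eta/8)\sqrt{N-K}.$$
Since $2\sqrt{1-\eta}-1\le1-\eta$, (F1) and (F2) show that the probability of being active tends to $1$ as $C_0\to\infty$.

Let $x_m$ be a unit least right singular vector of $\Psi_{m,S}$, with a random sign. It is uniform on the sphere, so $\mathbb E(\sqrt Kx_m^n)^4\le3$. On an active path, extend $x_m$ to a vector $h_m\in\ker\Psi_m$ of least norm. On the other paths set $h_m=0$. By the Cauchy–Schwarz inequality,
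$$\sum_{n\notin S}\|h[n]\|\le\frac{1-\eta/2}{1-\eta/8}\sqrt{KM}\le(1-3\eta/8)\sqrt{KM}.\tag{12}$$

For $n\in S$, set $y_m^n=\sqrt Kh_m^n$ if $K(h_m^n)^2\le\mu/2$, and $y_m^n=0$ otherwise. The fourth moment bound gives, for large $C_0$,
$$\mathbb E(y_m^n)^2\ge1-\sqrt{3\Pr(m\text{ inactive})}-6/\mu\ge1-\delta .$$
These variables are independent over $m$. By the Chebyshev and Markov inequalities, with probability at least $1-3/(\delta^3M)$, at least $(1-\delta)K$ indices $n\in S$ satisfy $\|y[n]\|^2\ge(1-2\delta)M$.

At these indices put $s[n]=-y[n]$. At the other indices of $S$, give $s[n]$ entries $\pm1$ with signs opposite to those of $h[n]$. Then $s\in\mathcal B_\mu^K$. The indices in $S$ contribute at most
$$-(1-\delta)\sqrt{1-2\delta}\,\sqrt{KM}\le-(1-3\delta)\sqrt{KM}$$
to the right derivative of the objective at $s$ in the direction $h$. By (12) and $3\delta<3\eta/8$, the full derivative is negative. Since $\Psi h=0$, the scene $s$ is not a minimizer. ∎
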